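# Limits of Independence of Irrelevant Alternatives in Undiscounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosaia [2021] shows that a dynamic form of Independence of Irrelevant Alternatives (IIA) characterizes undiscounted Markov decision processes, provided that the full decision problem is observed. This paper determines how far that proviso can be relaxed, for finite accessible processes with a known full-support shock distribution. First, for every $n\geq3$ it constructs an example with $n$ states and two actions in which behavior satisfies IIA on all proper sub-problems, yet no payoffs rationalize it. Second, it shows that for arbitrary transition probabilities the only obstruction is the structure behind this example, called a ring. If all sub-problems with at most two free choices are observed, IIA and one equation per ring characterize the model. Consequently, IIA on all sub-problems with at most $\max\{2,|X|\}$ free choices always suffices, and this bound is attained for every number of states $|X|\geq3$.

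## Introduction

In static discrete choice, small menus are enough to characterize the logit model. If positive choice probabilities on pairs and triples satisfy IIA, they come from a single vector of payoffs, however many alternatives there are [Luce, 1959].

Rosaia [2021, Proposition 6 and Corollary 1] extends IIA to undiscounted Markov decision processes (MDPs). He treats an MDP as a static choice among long-run state-action frequencies, and compares behavior across sub-problems in which some actions are unavailable. His characterization assumes that the full problem is observed, and his proof reads the payoffs off that observation. The static case suggests that a few small sub-problems could take its place.¹ This paper shows that in general they cannot, and identifies what is missing.

The size of a sub-problem is measured by its number of *free choices*: the number of available actions in excess of one, summed over states. A static pair has one free choice and a triple has two.

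First, the paper gives a lower bound. An agent moves on a circle of $n$ locations and likes to complete laps, in whichever direction is open. She satisfies IIA on every proper sub-problem. Any set of her observations with fewer than $n$ free choices in total fits the model exactly. Nevertheless no payoffs rationalize all her observations. Under logit shocks, she can be chosen so that every payoff vector mispredicts some choice probability by an amount tending to one as $n$ grows.

Second, and this is the main result, there is no other obstruction. A *ring* is a sub-problem whose choices amount to stepping forward or backward around a circle, possibly with random delays. For any accessible transition kernel, behavior on the sub-problems with at most two free choices is rationalizable if and only if it satisfies IIA and one explicit equation for each ring. When the full problem has at least three free choices, its proper sub-problems can therefore replace it in Rosaia's theorem exactly when it is not a ring. The proof yields a description of all linear relations among the long-run frequencies of deterministic policies.²

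Third, these results determine how large the observed sub-problems must be in familiar settings. Two free choices suffice in the engine replacement model of Rust [1987]. Three are necessary and sufficient for switching among three or more brands. On the circle, $n$ are needed.

Section 1 sets out the model, Section 2 gives the lower bound, Section 3 gives the characterization and examples, and Section 4 considers discounting. All proofs are in the Appendix.

¹ Alós-Ferrer and Mihm [2025] characterize static logit on arbitrary collections of menus, and Seshadri and Ugander [2020] study how such collections affect the power of tests of IIA. Fudenberg and Strzalecki [2015] axiomatize discounted logit on a rich domain of decision trees. The obstruction studied here comes from recurrent cycles, which those settings do not have.

² The closest results I know concern directed graphs, that is, deterministic transitions. There, rings are the weak double cycles of Seymour and Thomassen [1987]. Seymour [2025] shows that their absence characterizes the digraphs whose edges can be weighted so that every directed cycle has weight one; see also Berger, Carter and Seymour. Çela et al. [2023] show that a function on the paths of an acyclic digraph is additive if it satisfies certain four-term identities. Proposition 1 below allows random transitions and arbitrary functions, and starts from pairwise comparisons that are not assumed to come from a function. Its strategy of normalizing at one vertex and examining what remains is borrowed from work on indecomposable polytopes [Kallay, 1982; Przesławski and Yost, 2016]. None of these results is used in the proofs.

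## 1 Decision problems

### 1.1 Environment

States $x\in X$ and actions $a\in A$ are finite. Action $a$ at $x$ pays $u(a,x)+\epsilon(a)$ and leads to $x'$ with probability $T(x'|a,x)$. Agents maximize the expected long-run average payoff. Two assumptions are maintained throughout.

**Assumption 1.** The shocks $\epsilon$ are drawn independently of the history from a known distribution $F$, which is absolutely continuous, with full support and finite mean.

**Assumption 2.** Every state can be reached from every other state under some sequence of actions.

**Definition 1.** A *problem* is a nonempty set $D\subseteq A\times X$ of available pairs such that, writing $X_D$ for the states at which some action is available,

i) available actions lead only to states in $X_D$;

ii) every state of $X_D$ can be reached from every other by available actions.

Its number of *free choices* is $d(D)=|D|-|X_D|$.

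The full problem is $D^*=A\times X$. A problem strictly contained in $D$ is a *proper sub-problem* of $D$. The collection of problems with at most $k$ free choices is $\mathcal D_k$.

#### 1.1.1 Example: the circle

Let $X=\mathbb Z/n\mathbb Z$ with $n\geq3$, let $A=\{+,-\}$, and let action $\pm$ lead from $x$ to $x\pm1$. Then $d(D^*)=n$, and $\mathcal D_{n-1}$ consists of all proper sub-problems.

#### 1.1.2 Notation and terminology

Let $M^D$ be the polytope of probability vectors $\mu$ supported on $D$ that satisfy the balance equations

$$\sum_a\mu(a,x)=\sum_{a',x'}\mu(a',x')T(x|a',x')\quad\text{for all }x.$$

A *pure frequency* is the stationary state-action frequency of one recurrent class of a deterministic policy. It is identified with its support when convenient, as in $\mu\subseteq D$ or $\mu\cup\nu$. A vector $v$ is *constant on* $M^D$ if $\mu\cdot v$ is the same for all $\mu\in M^D$.

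A *choice state* of $D$ is a state with at least two available actions. A choice state $y$ is a *successor* of $(a,x)\in D$ if it has positive probability of being the next choice state visited after $a$ is taken at $x$.

A problem with one free choice is *elementary*. It is the union of two pure frequencies, one for each action at its choice state.

### 1.2 Observations and IIA

An *observation* of $D$ is a system $\sigma^D$ of positive conditional choice probabilities on its available actions. Let $\psi^D\in\mathbb R^D$ be the unique vector that, at each state, generates these probabilities in a static choice and has expected maximum utility zero [Hotz and Miller, 1993; Norets and Takahashi, 2013]. This is the gradient of Rosaia's generalized entropy. Under standard logit shocks it equals $\log\sigma^D$ up to a constant.

The recursive equations of the undiscounted MDP say that $u$ rationalizes $\sigma^D$ if and only if

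$$u(a,x)+T(a,x)\cdot V-V(x)-k=\psi^D(a,x)\quad\text{on }D$$

for some $V$ and $k$. Equivalently,

$$u\text{ rationalizes }\sigma^D\iff u-\psi^D\text{ is constant on }M^D.\tag{1}$$

See Rosaia [2021, Propositions 1 and 5] and Lemma 2 below. Each $u$ rationalizes exactly one observation of each problem.

A *system* on a collection $\mathcal D$ of problems is a family $(\sigma^D)_{D\in\mathcal D}$. It is *rationalizable* if a single $u$ rationalizes all its members.

**Definition 2.** A system satisfies *IIA* if

$$(\mu-\nu)\cdot\psi^D=(\mu-\nu)\cdot\psi^{D'}\tag{2}$$

for all $D,D'\in\mathcal D$ and all pure frequencies $\mu,\nu\subseteq D\cap D'$.

This is Rosaia's Condition 16, in the form given in his Appendix B.5. By (1), every rationalizable system satisfies it.

**Definition 3.** A collection is *sufficient* if every system on it that satisfies IIA is rationalizable. The *order* $\kappa(T)$ is the least $k\geq1$ such that $\mathcal D_k$ is sufficient.

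In these terms, Rosaia's theorem says that every collection containing $D^*$ is sufficient. Luce's theorem says that $\kappa(T)\leq2$ when there is one state.

## 2 A lower bound

**Theorem 1.** *In the circle with $n\geq3$ states, for every $F$ satisfying Assumption 1, there is a system on all proper sub-problems such that:*

*i) it satisfies IIA;*

*ii) it is not rationalizable, even when restricted to $\mathcal D_1$;*

*iii) its restriction to any problems $D_1,\dots,D_m$ with $\sum_jd(D_j)<n$ is rationalizable.*

*Hence $\kappa(T)=n$. Under standard logit shocks, for every $\varepsilon>0$ the system can be chosen so that every payoff vector mispredicts some choice probability by at least $1-\varepsilon-2(\log n)/n$.*

Part iii) shows that the failure is not specific to IIA. No family of axioms characterizes the model on this domain if each instance of an axiom involves fewer than $n$ free choices in total.

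The construction is short. Fix $c\neq0$ and let

$$u^+(\pm,x)=\pm c,\qquad u^-=-u^+.\tag{3}$$

No proper sub-problem permits full laps in both directions. The agent optimizes under $u^-$ when a backward lap is possible, and under $u^+$ otherwise. She thus values any available lap at $c$ per period, and any shuttle between neighboring states at zero. These values do not depend on the problem, so IIA holds. But a forward lap and a backward lap together use the same moves as the $n$ shuttles, so no payoff vector assigns these values.

## 3 Rings

### 3.1 The ring equation

**Definition 4.** A problem is a *ring of length* $k\geq3$ if it has exactly $k$ choice states $x_1,\dots,x_k$, each with two actions, and these can be labeled $+$ and $-$ so that

$$\{x_{i\pm1}\}\ \subseteq\ \{\text{successors of }(\pm,x_i)\}\ \subseteq\ \{x_i,x_{i\pm1}\}.$$

Indices are taken modulo $k$.

A move in a ring may pass through other states, take a random time, or fail and return to its origin.

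**Lemma 1.** *A ring of length $k$ has exactly $k+2$ pure frequencies: two laps $\lambda_+,\lambda_-$, and a shuttle $\delta_i$ between $x_i$ and $x_{i+1}$ for each $i$. Up to scale, their only linear relation is*

$$t_+\lambda_++t_-\lambda_-=\sum_it_i\delta_i,\tag{4}$$

*where $t_\pm>0$ and $t_i>0$ are the mean durations of a lap and of a round trip.*

Each elementary problem $E=\mu\cup\nu$ reveals one payoff difference,

$$\Delta(\mu,\nu)=(\mu-\nu)\cdot\psi^E.$$

The problems $\lambda_\pm\cup\delta_i$ are elementary. The *ring equation* is

$$\sum_it_i\big[t_+\Delta(\delta_i,\lambda_+)+t_-\Delta(\delta_i,\lambda_-)\big]=0.\tag{5}$$

It can be checked without observing the ring itself.

**Example.** Take the circle with standard logit shocks. Let $p_x$ be the probability of $+$ at $x$ when $+$ is compulsory elsewhere, and define $q_x$ likewise for $-$. Then (5) reads

$$\prod_x(1-p_x)(1-q_x)=\prod_x(p_xq_x)^{2/n}.\tag{6}$$

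Like Kolmogorov's [1936] criterion for reversibility, it involves the whole cycle at once.

### 3.2 Characterization

**Theorem 2.** *Let $\mathcal D\supseteq\mathcal D_2$. A system on $\mathcal D$ is rationalizable if and only if it satisfies IIA and Equation 5 holds for every ring. For rings belonging to $\mathcal D$, Equation 5 follows from IIA.*

**Corollary 1.**

*i) $\kappa(T)$ is at most the length of the longest ring, and at most $2$ if there is no ring. In particular $\kappa(T)\leq\max\{2,|X|\}$.*

*ii) If $d(D^*)\geq3$, the collection of all proper sub-problems is sufficient if and only if $D^*$ is not a ring.*

Theorem 1 shows that the bound $|X|$ is attained for every $|X|\geq3$.

The substance of Theorem 2 does not involve shocks. A *comparison* is any assignment of numbers $\Delta(\mu,\nu)=-\Delta(\nu,\mu)$ to the elementary problems $\mu\cup\nu$. A vector $v$ *fits* $\Delta$ on $D$ if $(\mu-\nu)\cdot v=\Delta(\mu,\nu)$ for all elementary problems contained in $D$.

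**Proposition 1.** *If a comparison can be fitted on each problem with two free choices and on each ring, then it can be fitted on $D^*$.*

Apply this to the differences of an arbitrary function of the pure frequencies. It follows that all linear relations among pure frequencies are generated by the relations (4) and by those within problems with two free choices. The latter have at most four terms.

### 3.3 Examples

**Proposition 2.**

*i) If some state is visited by every pure frequency that visits at least two states, then there is no ring, and $\kappa(T)\leq2$.*

*ii) If transitions are deterministic, then $\kappa(T)\leq2$ if and only if there is no ring.*

*iii) If $X=A$, $|A|\geq3$ and $T(a|a,x)=1$ for all $a,x$, then $\kappa(T)=3$.*

Part i) covers Rust's model. Mileage falls only upon replacement, so every recurrent class with two or more states contains the lowest mileage.

Part iii) is the brand switching model, in which the state is the last brand bought. It contains rings of length $|X|$, but their equations follow from those of shorter rings. Thus the longest ring does not always determine the order.

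## 4 Extension to discounting

Fix $\beta\in(0,1)$ and let $T_\beta=\beta T+(1-\beta)/|X|$. The recursive equations for $T_\beta$ are the discounted Bellman equations for $T$, after adding a constant to $V$. Hence the undiscounted model with kernel $T_\beta$ has the same choice probabilities as the discounted model with kernel $T$. Its problems are all the assignments of nonempty menus to $X$.

Under $T_\beta$ the obstruction disappears, but an approximate version of it remains.

**Proposition 3.** *For every $T$ and $\beta\in(0,1)$, $\kappa(T_\beta)\leq2$. However, if $T$ is the circle and $c>0$, there is a system on all proper sub-problems of $T_\beta$ such that:*

*i) the two sides of (2) always differ by at most $4cn(1-\beta)$;*

*ii) for every $u$, some elementary problem $\mu\cup\nu$ has $|(\mu-\nu)\cdot u-\Delta(\mu,\nu)|\geq c\,[1-n(1-\beta)]$.*

For $\beta$ close to one, behavior can therefore be far from the model while its violations of IIA are arbitrarily small.

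## References

Carlos Alós-Ferrer and Maximilian Mihm. A characterization of the Luce choice rule for an arbitrary collection of menus. *Journal of Economic Theory*, 2025.

Eli Berger, Daniel Carter, and Paul Seymour. When all directed cycles have the same weight. Preprint.

Eranda Çela, Bettina Klinz, Stefan Lendl, Gerhard Woeginger, and Lasse Wulf. A linear time algorithm for linearizing quadratic and higher-order shortest path problems. *IPCO*, 2023.

Cyrus Derman. *Finite State Markovian Decision Processes*. Academic Press, 1970.

Drew Fudenberg and Tomasz Strzalecki. Dynamic logit with choice aversion. *Econometrica*, 2015.

V. Joseph Hotz and Robert Miller. Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies*, 1993.

Michael Kallay. Indecomposable polytopes. *Israel Journal of Mathematics*, 1982.

Andrey Kolmogorov. Zur Theorie der Markoffschen Ketten. *Mathematische Annalen*, 1936.

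R. Duncan Luce. *Individual Choice Behavior*. Wiley, 1959.

Andriy Norets and Satoru Takahashi. On the surjectivity of the mapping between utilities and choice probabilities. *Quantitative Economics*, 2013.

Krzysztof Przesławski and David Yost. More indecomposable polyhedra. *Extracta Mathematicae*, 2016.

Nicola Rosaia. Duality and estimation of undiscounted Markov decision processes. Working paper, July 2021.

John Rust. Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. *Econometrica*, 1987.

Arjun Seshadri and Johan Ugander. Fundamental limits of testing the independence of irrelevant alternatives in discrete choice. arXiv:2001.07042, 2020.

Paul Seymour. When all directed cycles have length three. *European Journal of Combinatorics*, 2025.

Paul Seymour and Carsten Thomassen. Characterization of even directed graphs. *Journal of Combinatorial Theory, Series B*, 1987.

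## A Preliminaries

Policies below are deterministic, and paths are sequences of transitions of positive probability. The next lemma is standard [Derman, 1970; Rosaia, 2021, Lemmas 1 and 8]. A proof is included because menus here vary with the state.

**Lemma 2.** *Let $D$ be a problem.*

*i) $M^D$ has dimension $d(D)$, and its vertices are the pure frequencies contained in $D$.*

*ii) $v$ is constant on $M^D$ if and only if $v(a,x)=k+V(x)-T(a,x)\cdot V$ on $D$, for some $k$ and $V$.*

*iii) Let $\pi$ be a policy in $D$ with one recurrent class. For every $v$ there is a unique $\tilde v\in\mathbb R^D$ that vanishes on the pairs of $\pi$ and is such that $v-\tilde v$ is constant on $M^D$.*

*Proof.* Suppose $V(x)=T(a,x)\cdot V$ on $D$. The states maximizing $V$ form a closed set, so $V$ is constant on $X_D$. The balance equations on $D$ therefore have rank $|X_D|-1$, and their solution space has dimension $d(D)+1$. Uniform randomization gives a strictly positive solution, so $M^D$ spans this space. This gives the dimension, and ii) follows by taking orthogonal complements.

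The support of any $\mu\in M^D$ contains a recurrent class of some policy, and hence a pure frequency. If $\mu$ is a vertex, it equals that frequency. Conversely, a pure frequency is the only stationary frequency on its support, so it is a vertex.

For iii), the equation $k+V(x)-T(\pi(x),x)\cdot V=v(\pi(x),x)$ has a solution, because $\pi$ has one recurrent class. The solution is unique up to adding a constant to $V$. Now apply ii). ∎

Call $\tilde v$ the *normal form* of $v$ relative to $\pi$. The following facts will be used without further mention.

- The union of two problems that share a state is a problem.
- If a union of pure frequencies in $D$ is a problem $E$, then $M^E$ is the smallest face of $M^D$ containing them. Proper sub-problems give proper faces, and so have fewer free choices.
- Each $(a,x)\in D$ is used by a pure frequency in $D$: take $a$ at $x$, and steer toward $x$ elsewhere. Any such frequency visits all successors of $(a,x)$.
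- If $d(D)\geq1$, every state leads to a choice state of $D$ through compulsory actions. Hence sub-problems of $D$ that share a state share a choice state of $D$, and a sub-problem is determined by its pairs at these states.

**Lemma 3.** *Any two pure frequencies in $D$ are joined by a chain in which the union of any two consecutive terms is an elementary problem in $D$. Hence two vectors that fit the same comparison on $D$ differ by a vector that is constant on $M^D$.*

*Proof.* Consecutive states on any path are visited by a common pure frequency. It thus suffices to join $\nu$ to $\mu$ when they share a state $x$.

Extend $\mu$ to a policy $\pi$ that reaches $x$ from every state. Rank states by the length of the shortest $\pi$-path to $x$. If $\nu\neq\mu$, then $\nu$ departs from $\pi$ at some state; let $y$ be one of lowest rank.

Consider the policy that follows $\nu$ on its class and $\pi$ elsewhere. It reaches $y$ from every state. Allowing $\pi(y)$ as well, and keeping the states reachable from $y$, gives an elementary problem $\nu\cup\tilde\nu$. The frequency $\tilde\nu$ departs from $\pi$ at fewer states than $\nu$. It still visits $x$, because a shortest $\pi$-path from $y$ to $x$ continues through states of lower rank. Repeating this step leads to $\mu$. ∎

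## B Proofs

### B.1 Proof of Lemma 1

A policy places an arrow at each $x_i$. If all arrows agree, its recurrent class gives $\lambda_+$ or $\lambda_-$. Otherwise its recurrent classes correspond to neighbors whose arrows face each other, and give the $\delta_i$. These $k+2$ vectors span a space of dimension $k+1$, so they satisfy exactly one relation up to scale.

Let $r_i^\pm>0$ be the probability that the next choice state after $(\pm,x_i)$ is $x_{i\pm1}$. Balance for the chain watched at the choice states allows us to define

$$1/t_\pm=\lambda_\pm(\pm,x_i)\,r_i^\pm\quad\text{for all }i,\qquad 1/t_i=\delta_i(+,x_i)\,r_i^+=\delta_i(-,x_{i+1})\,r_{i+1}^-.$$

Both sides of (4) then equal $1/r_i^\pm$ at $(\pm,x_i)$. Their difference solves the balance equations and vanishes at the choice states. Since every other state leads to a choice state, it vanishes everywhere. ∎

Summing the coordinates of (4) gives $t_++t_-=\sum_it_i$. So if $\Delta(\delta_i,\lambda_\pm)=f(\delta_i)-f(\lambda_\pm)$ for some function $f$, then (5) is equivalent to

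$$t_+f(\lambda_+)+t_-f(\lambda_-)=\sum_it_if(\delta_i).\tag{7}$$

By Lemma 1, (7) holds if and only if $f(\mu)=\mu\cdot v$ on the pure frequencies of the ring, for some $v$.

### B.2 Proof of Theorem 1

Parts i)–iii) will be proved whenever $D^*$ is a ring of length $k$, with $k$ in place of $n$.

Fix $c\neq0$, and set $f(\lambda_\pm)=c$ and $f(\delta_i)=0$. A proper sub-problem $D$ omits at least one lap. Every coefficient in (4) is nonzero, so the pure frequencies of $D$ are linearly independent, and there are $d(D)+1$ of them. Choose $u^D$ with $\mu\cdot u^D=f(\mu)$ on these frequencies, and let $\sigma^D$ be the observation it rationalizes.

By (1), both sides of (2) equal $f(\mu)-f(\nu)$. This proves i).

A rationalizable system on $\mathcal D_1$ satisfies (5), while $f$ violates (7). This proves ii). Together with Rosaia's theorem for $D^*$, it gives $\kappa(T)=k$.

For iii), link two pure frequencies when some $D_j$ contains both. Each $D_j$ lowers the number of connected components by at most $d(D_j)$, so at least $(k+2)-(k-1)=3$ components remain. One of them consists only of shuttles. Add a constant to $f$ on this component so that (7) holds. The new function is given by a payoff vector, and it differs from $f$ by a constant on each $D_j$. By (1), this vector rationalizes every $\sigma^{D_j}$.

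Finally, consider the circle with logit shocks, and let $h(p)=\log(1-p)-(2/n)\log p$. The differences $\Delta(\delta_i,\lambda_\pm)$ are the numbers $h(p_x)/2$ and $h(q_x)/2$, which gives (6).

The function $h$ is decreasing. At $p=2(\log n)/n$, which lies in $(1/n,1)$, we have $h(p)<-p+(2/n)\log n=0$. By (6), every payoff vector therefore predicts that one of the $p_x,q_x$ is below $2(\log n)/n$. In the constructed system they all equal the solution of $h(p)=-2c$, which exceeds $1-\varepsilon$ for large $c$. ∎

### B.3 Proof of Proposition 1

We show by induction on $d(P)$ that $\Delta$ can be fitted on every problem $P$. This is immediate for $d(P)\leq1$, and it is assumed for $d(P)=2$ and for rings. For the rest of this Section, suppose that:

- $d=d(P)\geq3$;
- $P$ is not a ring;
- $\Delta$ can be fitted on every proper sub-problem of $P$.

Choice states and successors refer to $P$ unless stated otherwise. An *exit* of a pure frequency $\nu\subseteq P$ is a pair of $P$ that is not used by $\nu$ but whose state is visited by $\nu$. The proof distinguishes two cases, according to whether some pure frequency has three exits.

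**Lemma 4.** *If no pure frequency in $P$ has three or more exits, then $\Delta$ can be fitted on $P$.*

*Proof.* There are at least two choice states, since a single one would give $d\geq3$ exits. So each choice state has an action with a successor other than itself, and some pure frequency visits both states. It follows that each choice state has exactly two actions, that there are $d$ of them, and that each pure frequency visits at most two.

Join two choice states when some pure frequency visits both. In that case each is a successor of an action at the other. Each action has at most one successor other than its own state, so this graph has degrees at most two. It is connected because $P$ is a problem. If it were a cycle, $P$ would be a ring. It is therefore a path $y_1,\dots,y_d$.

The two actions at an interior state lead to its two different neighbors. Hence each action at $y_1$ or $y_d$ is used by exactly one pure frequency, which accounts for four. Each of the $d-3$ links between interior states accounts for one more. There are thus $d+1$ pure frequencies, and $M^P$ is a simplex.

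Consequently two pure frequencies form an elementary problem exactly when they share a choice state. The graph of elementary problems is then an intersection graph of intervals of a path, so each of its cycles of length at least four has a chord. The union of any triangle is a problem with two free choices, so $\Delta$ sums to zero around triangles. Splitting along chords, it sums to zero around all cycles.

Hence $\Delta(\mu,\nu)=f(\mu)-f(\nu)$ for some function $f$. Since the pure frequencies are linearly independent, $f$ is given by a vector. ∎

From now on, fix a pure frequency $\nu$ with at least three exits, and let $K$ be its recurrent class. Call an elementary problem $E$ *exceptional* if $E\cup\nu=P$.

**Lemma 5.** *Some vector $u$ fits $\Delta$ on every elementary problem in $P$ that is not exceptional.*

*Proof.* Extend $\nu$ to a policy $\pi$ that reaches $K$ from every state. For each exit $i$, let $P_i$ consist of the pairs reachable from $K$ when all other exits are removed. This is a problem, and it contains the action of $\pi$ at each of its states. By considering the last visit of a path to $K$, we see that $P=\bigcup_iP_i$.

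Since there are at least three exits, each $P_i$ and each $P_i\cup P_j$ is a proper sub-problem. By Lemmas 2 and 3, on each of them exactly one vector fits $\Delta$ and vanishes on $\pi$. Call these vectors $u_i$ and $u_{ij}$. By uniqueness, $u_{ij}$ restricts to $u_i$ and to $u_j$. Hence the $u_i$ agree on overlaps, and define a vector $u$ on $P$ that fits $\Delta$ on every $P_i$.

Let $E$ be elementary and not exceptional. If $E$ avoids $K$, it lies in any $P_i$ that contains one of its states, so $u$ fits $\Delta$ on $E$.

Otherwise $H=E\cup\nu$ is a proper sub-problem, and some $v$ fits $\Delta$ on $H$. Decompose $H=\bigcup_iH_i$ according to the exits of $\nu$ in $H$, as above. Since $H_i\subseteq P_i$, Lemma 3 shows that $v-u$ is constant on each $M^{H_i}$. Extend $\nu$ to a policy in $H$ that reaches $K$ from every state. The normal form of $v-u$ relative to this policy vanishes on each $H_i$, by uniqueness, and hence on $H$. So $v-u$ is constant on $M^H$, and $u$ fits $\Delta$ on $E$. ∎

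Subtract from $\Delta$ the differences generated by $u$. Call an elementary problem in $P$ *active* if the remaining comparison, still denoted $\Delta$, is nonzero on it. Active problems are exceptional. The next lemma completes the proof of Proposition 1.

**Lemma 6.** *There is no active problem.*

*Proof.* Suppose there is one. We show that $P$ is a ring. Write $\pi(x)$ for the action of $\nu$ at $x\in K$.

*Step 1: polygons through an exceptional problem.* Let $E$ be exceptional, and let $y$ be the state at which $E$ has two actions. Since $E\cup\nu=P$, every choice state $z\neq y$ lies in $K$ and has exactly two actions, namely $\pi(z)$ and the action of $E$. The state $y$ accounts for at most two exits, so $K$ contains at least two choice states.

For such a $z$, add to $E$ the pair $(\pi(z),z)$ and the compulsory pairs that follow it. This gives a problem $H(E,z)$ with two free choices, at $y$ and $z$. Say that $z$ *returns* if $H(E,z)$ has a path to $y$ that starts with $(\pi(z),z)$ and does not revisit $z$.

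The action of $E$ at $z$ always starts such a path. So if $z$ returns, every pure frequency in $H(E,z)$ visits $y$. Every side of the polygon $M^{H(E,z)}$ is then an elementary problem, and $\Delta$ sums to zero around these sides.

Returning states can be found as follows. Let $W$ be a nonempty set of choice states other than $y$, and suppose every choice state outside $W$ can reach $y$ in $E$ while avoiding $W$. Let $z\in W$ be farthest from $y$ in $E$. Since $K$ contains another choice state, $(\pi(z),z)$ has a successor $z'\neq z$. If $z'\in W$, a shortest path in $E$ from $z'$ to $y$ avoids $z$. If $z'\notin W$, some path does so by assumption. Hence $z$ returns.

*Step 2: every choice state lies in $K$ and has two actions.* Now let $E$ be active. Taking $W$ to be all choice states other than $y$ shows that some $z$ returns.

For any returning $z$, another side $E'\neq E$ of the polygon is active, and hence exceptional. It therefore contains the action of $E$ at $z$. It also contains $\pi(z)$, since otherwise $E'\subseteq E$. So $E'$ has only one action at $y$. As $E'\cup\nu=P$, the state $y$ too lies in $K$ and has exactly two actions.

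Let $\pi'$ be the policy that takes the action other than $\pi(x)$ at every choice state $x$. An exceptional problem contains all these actions, together with $\pi(x)$ at a single choice state $x$. Denote it by $E_x$, when it exists. If it exists, $x$ can be reached from every state under $\pi'$. We have shown that if $E_y$ is active and $z$ returns, then $E_z$ exists and is active.

*Step 3: all choice states are recurrent under $\pi'$.* Since $E_y$ exists, $\pi'$ has a single recurrent class $K'$, which contains $y$. Suppose some choice states lie outside $K'$, and let $W$ be the set of these. By Step 1, some $z\in W$ returns. By Step 2, $z$ can be reached from $y$ under $\pi'$, which contradicts $z\notin K'$.

Let $\nu'$ be the pure frequency of $\pi'$. The problem $E_x$ now exists for every choice state $x$; write it as $\nu'\cup\nu'_x$. These are exactly the elementary problems in $P$ that contain $\nu'$.

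*Step 4: the discrepancy is concentrated at $\nu'$.* Let $x\neq z$ be a successor of $(\pi(z),z)$, where $z$ is a choice state. Then $z$ returns for $E_x$. The only exceptional sides of the resulting polygon are $E_x$ and $E_z$, so $\Delta(\nu',\nu'_x)=\Delta(\nu',\nu'_z)$.

All choice states lie in $K$, so these successor relations connect them. Hence $\Delta(\nu',\nu'_x)$ has a common value $c$, and $c\neq0$ because some problem is active. Thus $\Delta$ is given on $P$ by the differences of the function $f$ that equals $c$ at $\nu'$ and zero at all other pure frequencies.

*Step 5: $P$ is a ring.* Let $\mu\subseteq P$ be a pure frequency other than $\nu$ and $\nu'$. It omits $(\pi(z),z)$ for some choice state $z$. It therefore lies in the proper sub-problem $H=\bigcup_{x\neq z}E_x$, which has $d-1$ free choices.

Among $\nu'$ and the $\nu'_x$, only $\nu'_x$ uses $(\pi(x),x)$. So $\nu'$ and $(\nu'_x)_{x\neq z}$ form a basis of the span of $M^H$, and

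$$\mu=\alpha\nu'+\sum_{x\neq z}\alpha_x\nu'_x,\qquad\alpha_x\geq0,\qquad\alpha+\sum_{x\neq z}\alpha_x=1.$$

Since $\Delta$ can be fitted on $H$, Lemma 3 shows that $f$ agrees with an affine function on the vertices of $M^H$. Hence $0=f(\mu)=\alpha c$, and $\alpha=0$. As $\mu$ is a vertex, it equals some $\nu'_x$. So every pure frequency other than $\nu$ and $\nu'$ follows $\pi$ at exactly one choice state.

For each choice state $x$, switch $\pi$ to $\pi'$ at $x$ alone. The resulting pure frequency follows $\pi'$ at $x$ and at no other choice state, so it is neither $\nu$ nor $\nu'$. It therefore visits exactly one other choice state $s(x)$, where it follows $\pi$.

It follows that $s(x)$ is a successor of $(\pi'(x),x)$, and that $x$ is a successor of $(\pi(s(x)),s(x))$. Neither pair has a successor outside $\{x,s(x)\}$. By Step 3, $s$ is a single cycle through all $d\geq3$ choice states. Labeling $\pi'$ as $+$ and $\pi$ as $-$ shows that $P$ is a ring, a contradiction. ∎

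### B.4 Proof of Theorem 2 and Corollary 1

Necessity follows from (1) and (7).

For sufficiency, IIA implies that $\psi^D$ fits $\Delta$ on $D$ for every $D\in\mathcal D$. This includes all problems with two free choices. It also gives (5) for rings in $\mathcal D$.

Consider any ring. Its elementary problems are $\lambda_\pm\cup\delta_i$ and $\delta_{i-1}\cup\delta_i$. Define

$$f(\lambda_+)=0,\qquad f(\delta_i)=\Delta(\delta_i,\lambda_+),\qquad f(\lambda_-)=f(\delta_1)-\Delta(\delta_1,\lambda_-).$$

The problems $\lambda_\pm\cup\delta_{i-1}\cup\delta_i$ have two free choices. Those containing $\lambda_+$ give $\Delta(\delta_i,\delta_{i-1})=f(\delta_i)-f(\delta_{i-1})$. Those containing $\lambda_-$ then give $\Delta(\delta_i,\lambda_-)=f(\delta_i)-f(\lambda_-)$, by induction on $i$. So (5) implies (7), and $\Delta$ can be fitted on the ring.

By Proposition 1, some $u$ fits $\Delta$ on $D^*$. By Lemma 3, $u-\psi^D$ is constant on $M^D$ for every $D\in\mathcal D$. By (1), $u$ rationalizes the system.

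In particular, any collection containing $\mathcal D_2$ and all rings is sufficient. A ring of length $k$ has $k\leq|X|$ free choices, which gives part i) of the Corollary. The same observation gives the "if" direction of part ii). The "only if" direction was proved in Section B.2. ∎

### B.5 Proof of Proposition 2

**Part i).** Every shuttle of a ring visits at least two states. The shuttles of a ring have no choice state common to all of them, and hence no common state. So there is no ring, and Corollary 1 applies.

**Part ii).** The "if" direction is Corollary 1. For the converse, note that a pure frequency $\mu$ is uniform on a directed cycle. Let $|\mu|$ be its length and $\chi(\mu)=|\mu|\mu$ its indicator. Following the unit weighting of cycles in Seymour [2025], set $f(\mu)=1/|\mu|$.

A problem with two free choices has three or four pure frequencies. If it has three, they are linearly independent, so $f$ is given on them by a vector. It has four only if it has two choice states and both actions at each lead to the other. Each cycle then combines one of two outward paths with one of two return paths, and the only relation is

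$$\chi_{11}+\chi_{22}=\chi_{12}+\chi_{21}.$$

Since $f$ assigns total weight one to each cycle, it is again given by a vector.

As in Section B.2, $f$ thus defines a system on $\mathcal D_2$ that satisfies IIA. On a ring of length $k\geq3$, the two sides of (7) equal $2$ and $k$. So if there is a ring, this system is not rationalizable, even on $\mathcal D_1$.

**Part iii).** The moves between three distinct brands form a ring, so $\kappa(T)\geq3$ by part ii).

Now take a system on $\mathcal D_3$ that satisfies IIA. We show by induction on $k$ that (5) holds on rings of length $k$; by Section B.4, $\Delta$ can then be fitted on them. The case $k=3$ follows from IIA.

Let $k\geq4$, and let $\delta_0$ be the cycle formed by the direct moves between $x_1$ and $x_3$. Then

$$R'=\delta_0\cup\delta_1\cup\delta_2,\qquad R''=\delta_0\cup\delta_3\cup\dots\cup\delta_k$$

are shorter rings. Their laps $\lambda'_\pm$ and $\lambda''_\pm$ satisfy

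$$\chi(\lambda_\pm)+\chi(\delta_0)=\chi(\lambda'_\pm)+\chi(\lambda''_\pm).\tag{8}$$

Fit $\Delta$ on $R'$, on $R''$, and on the two problems $\lambda_\pm\cup\delta_0$, which have two free choices. Normalize each fit so that $\delta_0$ has value zero. The fits agree on $\lambda'_\pm$ and $\lambda''_\pm$, since each of these forms an elementary problem with $\delta_0$. They therefore define a single function $f$.

For $i=1,2$, the problem $\lambda_\pm\cup\lambda'_\pm\cup\delta_i$ has two free choices. Hence

$$\Delta(\delta_i,\lambda_\pm)=\Delta(\delta_i,\lambda'_\pm)+\Delta(\lambda'_\pm,\lambda_\pm)=f(\delta_i)-f(\lambda_\pm).$$

The same holds for $i\geq3$, using $\lambda''_\pm$.

Write $g(\mu)=|\mu|f(\mu)$. By (8), $g(\lambda_\pm)=g(\lambda'_\pm)+g(\lambda''_\pm)$. Adding (7) for $R'$ and $R''$ gives $g(\lambda_+)+g(\lambda_-)=\sum_{i=1}^kg(\delta_i)$, which is (7) for the original ring. Theorem 2 now gives $\kappa(T)\leq3$. ∎

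### B.6 Proof of Proposition 3

Under $T_\beta$ every pure frequency visits every state, so $\kappa(T_\beta)\leq2$ by Proposition 2.

Let $T$ be the circle, and let $\lambda_\pm$ be the frequencies of the two constant policies under $T_\beta$. With $u^\pm$ as in (3), generate the observation of a proper sub-problem from $u^-$ if it contains $\lambda_-$, and from $u^+$ otherwise.

Let $\mu$ be the frequency of a nonconstant policy. Then

$$\mu\cdot u^+=c(1-\beta)\,\mathrm E\sum_{t\geq0}\beta^ta_t,$$

where $a_t=\pm1$ are the moves under $T$ from a uniform initial state. These moves continue in one direction for fewer than $n$ steps and then alternate. Their partial sums are thus at most $n$ in absolute value, and summation by parts gives

$$|\mu\cdot u^\pm|\leq cn(1-\beta).\tag{9}$$

If two observations are generated by the same vector, (2) holds exactly. Otherwise the two problems share neither $\lambda_+$ nor $\lambda_-$, and (9) gives i).

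For ii), fix $u$, and suppose by symmetry that $\lambda_-\cdot u\geq\lambda_+\cdot u$. Let $\mu_x$ be the frequency of the policy that takes $-$ at $x$ only. Together with $\lambda_+$, the $\mu_x$ form a basis of the span of $M^{D^*}$. Comparing the coordinates $(-,x)$ gives

$$\lambda_--\lambda_+=\sum_x\alpha_x(\mu_x-\lambda_+),\qquad\alpha_x>0.$$

Hence $(\mu_x-\lambda_+)\cdot u\geq0$ for some $x$. On the other hand, (9) gives

$$\Delta(\mu_x,\lambda_+)=(\mu_x-\lambda_+)\cdot u^+\leq-c\,[1-n(1-\beta)].\qquad∎$$
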